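\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{Independent Innovation Analysis with a\\ Hidden and Unmodeled Auxiliary Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The innovations of a general nonlinear vector autoregressive (NVAR) process can be identified when an auxiliary variable modulates their distributions. However, existing theory needs that variable to be observed or to switch among finitely many regimes. This excludes stochastic volatility, which is hidden and continuous, co-moves across components, and has unknown dynamics. Here we prove that the auxiliary variable need be neither observed nor modeled. If the modulation is bounded and sufficiently predictable from the past, the innovations are identifiable up to permutation and component-wise maps, under arbitrary smooth invertible mixing and against competing models with arbitrary bounded hidden dynamics. The result covers unknown one-parameter exponential families with non-monotone statistics, and Gaussian innovations with hidden means and variances. For every NVAR, the predictability condition holds for a generic Markov modulation. The bound is essential: if a competing model may have arbitrarily small variances, every bounded Gaussian volatility model has an observationally equivalent model with entangled innovations. The proof rests on a rigidity theorem for Laplace transforms in several complex variables.
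\end{abstract}

\section{INTRODUCTION}

A nonlinear vector autoregressive (NVAR) model generates each observation from the previous one and a vector of innovations. Interpreting the model, for instance through its impulse responses, requires the innovations to be determined by the data. Mutual independence does not achieve this \citep{HP99,GL25}, and identification arguments designed for linear models can fail under nonlinearity \citep{KPM25}. Independent innovation analysis (IIA; \citealp{MHH21}) gave a solution for general non-additive models. As in nonlinear independent component analysis (NICA; \citealp{HM16,HST19,KKMH20}), the innovations are taken to be independent given an auxiliary variable that modulates their distributions.

The practical difficulty is to supply this variable. IIA requires it to be observed, or to be a hidden Markov chain with finitely many states, following \citet{HH20}. Later work keeps a restriction of one of these kinds, or adds another. \citet{V26} sharpens the conclusion of IIA using an observed exogenous variable. Results on switching systems assume finitely many regimes \citep{S23,BWL24,BMMWL26}. Structured NICA \citep{H21} allows general temporal dependence, but its mixing is instantaneous and its component processes are unconditionally independent, so their volatilities cannot move together. \citet{DM26} require the shocks to enter additively after a transformation of the observations.

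For linear mixing the theory is more satisfactory. Serially dependent variances identify the sources even if they are hidden, mutually dependent and left unmodeled \citep{HHu04,L21}. The proofs use fourth-order moments, whose structure does not survive nonlinear mixing. The usual NICA argument also fails. It needs a log-density that is a sum over components, and once a shared hidden variable is integrated out, no observable conditional distribution need have this form.

We show that hidden, unmodeled modulation nevertheless identifies a general NVAR. Theorem~\ref{th:main} compares the true model with any other model whose hidden parameters are bounded. Neither hidden process has to be Markov, stationary or independent across components. The only requirement on the dynamics is that the past gives sufficiently varied forecasts of the true parameters. Theorem~\ref{th:markov} verifies this for every NVAR under generic Markov modulation, and for the standard log-normal volatility model truncated to a box. Theorem~\ref{th:floor} shows that identifiability always fails if competing models are not required to have a variance floor. To our knowledge, these are the first identifiability results for general nonlinear mixing with a continuous, cross-dependent hidden modulation whose dynamics are left unspecified.

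\section{MODEL DEFINITION}

\subsection{NVAR Model and Demixing Model}

Observations $x_t\in\R^n$ are generated from $x_0$ and innovations $s_t\in\R^n$ by
\begin{equation}
x_t=f(x_{t-1},s_t),\qquad t=1,2,\dots \label{eq:f}
\end{equation}
\begin{enumerate}
\item[A1.] The map $f$ is $C^1$, and $f(z,\cdot)$ is a diffeomorphism of $\R^n$ for every state $z\in\R^n$.
\end{enumerate}
This is the invertibility of the augmented model in \citet{MHH21}. The demixing model $g$, defined by $s_t=g(x_t,x_{t-1})$, is then $C^1$. NICA is the special case in which $f$ ignores $z$.

\subsection{Innovation Model with Hidden Auxiliary Variable}

An unobserved auxiliary variable matters only through the natural parameter $\lambda_t$ that it selects, so we work with $\lambda_t$ directly. For $s=(s_1,\dots,s_n)$, let
\begin{equation}
p(s\mid\lambda)=\frac{Q(s)}{Z(\lambda)}\exp\big(\lambda\cdot q(s)\big),\qquad \lambda\in\R^d .
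\end{equation}
We consider two types of family. In both, the components are independent given $\lambda$.
\begin{enumerate}
\item[F1.] \emph{One parameter per component} ($d=n$). Here $Q(s)=\prod_iQ_i(s_i)$ and $q(s)=(q_i(s_i))_i$ are unknown. Each $Q_i$ is positive and continuous. Each $q_i$ is $C^1$, and its set of critical points is nonempty and nowhere dense.
\item[F2.] \emph{Gaussian with modulated mean and variance} ($d=2n$). Here $Q=1$ and $q(s)=(s_i,s_i^2)_i$.
\end{enumerate}
Type F1 includes \emph{Gaussian volatility models}, where $Q_i=1$ and $q_i(s_i)=s_i^2$. It also includes $q_i=|s_i|^\beta$ with unknown $\beta>1$, and heavy-tailed laws with $q_i=\log(1+s_i^2)$. Type F2 is the family used in the simulations of \citet{MHH21}.
\begin{enumerate}
\item[A2.] The hidden process $(\lambda_t)$ takes values in some compact subset $K$ of the interior of $\{Z<\infty\}$. Given $x_0,\dots,x_{t-1}$ and $\lambda_1,\dots,\lambda_t$, the innovation $s_t$ has density $p(\cdot\mid\lambda_t)$.
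\end{enumerate}
The set $K$ need not be known. A2 allows any dynamics, including feedback from past observations. We call a model \emph{exogenous} if, given $x_0$ and the whole process $(\lambda_t)$, the $s_t$ are independent with densities $p(\cdot\mid\lambda_t)$.

\subsection{Forecasts of the Hidden Parameter}

The \emph{forecast} $\pi_t$ is the conditional law of $\lambda_t$ given $x_0,\dots,x_{t-1}$. Give the probability measures on $K$ the weak topology. Let $\cS$ be the smallest closed set that contains $(x_{t-1},\pi_t)$ almost surely for every $t$, and put
\[
\cP_z=\{\pi:(z,\pi)\in\cS\}.
\]
Thus $\cP_z$ collects the forecasts that different histories can produce when the current state is $z$.

Let $B\subset K$ be a \emph{box}, meaning a product of $d$ nondegenerate compact intervals. We identify a function in $C^d(B)$ with the measure on $B$ that has it as density. A set of measures is \emph{complete} on $B$ if its linear span contains a dense subset of $C^d(B)$. For $\cP_z$, this is a smooth version of the completeness condition for instrumental variables, with the earlier past as the instrument.

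We need less than completeness. A set of measures is \emph{rich} on $B$ if, for each $\alpha\in\{0,1,2\}^d$, its linear span contains a function $Z\varphi_\alpha$ with
\begin{equation}
\|\varphi_\alpha-\lambda^\alpha\|_{C^d(B)}<\varepsilon. \label{eq:rich}
\end{equation}
Here $\lambda^\alpha$ is a monomial, and $\varepsilon>0$ is the constant of Lemma~\ref{lem:F}, which depends only on $B$ and $q(0)$. Since $Z$ is smooth and positive, complete sets are rich. Richness involves finitely many forecasts and survives small $C^d$ perturbations of them.

\section{IDENTIFIABILITY AND LEARNING}

\subsection{Arbitrary Hidden Dynamics}

Our main result is proven in Supplementary Material~\ref{app:main}.

\begin{Theorem}\label{th:main}
Suppose that:
\begin{enumerate}
\item The observations follow Eq.~\ref{eq:f}, A1 and A2, with a family of type F1 or F2.
\item (Assumption of Predictability) For some box $B\subset K$, the set $\cP_z$ is rich on $B$ for a dense set of states $z$.
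\item A second model, marked by hats, satisfies A1 and A2 with a family of the same type, and gives the same law to $(x_t)_{t\ge0}$. It has its own $\hat f$, its own $\hat K$, its own hidden dynamics and, for type F1, its own $\hat Q_i$ and $\hat q_i$.
\end{enumerate}
Let $\hat s=\hat g(f(z,s),z)$. Then, after one fixed permutation, $\hat s_i$ depends only on $(z,s_i)$ and is invertible in $s_i$. For all $z$ and $s$,
\begin{equation}
\hat q_i(\hat s_i)=a_i(z)\,q_i(s_i)+b_i(z)\quad\text{(F1)},\qquad\quad
\hat s_i=a_i(z)\,s_i+b_i(z)\quad\text{(F2)}, \label{eq:concl}
\end{equation}
with $a_i,b_i$ continuous and $a_i$ nowhere zero. If both models are exogenous, then $a_i$ and $b_i$ are constant and $\hat s_i$ is a function of $s_i$ alone.
\end{Theorem}

For exogenous models, the innovations are therefore identified up to permutation and component-wise invertible maps. This is the guarantee that IIA gives with an observed auxiliary variable. For type F2 only location and scale remain free. Between two Gaussian volatility models, Eq.~\ref{eq:concl} reads $\hat s_i^2=a_is_i^2+b_i$ for a bijection of $\R$, so only sign and scale remain free. With feedback, dependence on $z$ cannot be excluded, because a Gaussian variance can absorb a factor that depends on $x_{t-1}$.

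Some predictability is necessary. If the $\lambda_t$ are i.i.d.\ in an exogenous model, so are the $s_t$, and the indeterminacy of \citet{HP99} returns. No predictability is assumed of the second model.

The idea of the proof is as follows. Up to a common factor, each predictive density is the Laplace transform of a compactly supported measure, evaluated at $q(s)$. Two equivalent models therefore give two parametrizations of one piece of projective space, both by entire functions of finite order. We show that the change of parameter, initially only $C^1$ and local, continues to an entire map. Growth bounds then force it to be affine.

\subsection{Markov Modulation and Stochastic Volatility}

We next verify the Assumption of Predictability in concrete models. Let $\cT$ be the set of strictly positive transition densities $T(\lambda'\mid\lambda)$ on a box $B$ for which $\lambda\mapsto T(\cdot\mid\lambda)$ is continuous into $C^d(B)$. With the supremum norm of this map, $\cT$ is a Baire space. The next Theorem is proven in Supplementary Material~\ref{app:markov}.

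\begin{Theorem}\label{th:markov}
Suppose that:
\begin{enumerate}
\item The true model is exogenous and satisfies A1 and A2 with $K=B$.
\item Given $x_0$, the process $(\lambda_t)$ is a Markov chain with transition density $T\in\cT$.
\end{enumerate}
Then $\cP_z$ is complete on $B$ for a dense set of $z$ in each of the following cases.
\begin{enumerate}
\item[(i)] The family is of type F1 or F2, and $T$ lies in a dense $G_\delta$ subset of $\cT$ that depends only on $f$ and the family. Here $f$ and the law of $(x_0,\lambda_1)$ are arbitrary.
\item[(ii)] The family is of type F1, the set $\{T(\cdot\mid\lambda):\lambda\in B\}$ is complete, and one of the following holds:
(a) $x_0$ and $\lambda_1$ are independent and have full supports;
(b) $f(\cdot,\bar s)$ is onto for some $\bar s$;
(c) $f$ does not depend on the state.
\end{enumerate}
\end{Theorem}

Parts (i), (ii)(b) and (ii)(c) allow a stationary start. If the observations are also ergodic, one infinite trajectory determines their law, and hence the innovations. The Markov property is assumed only of the true model.

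Part (ii) covers the multivariate log-normal volatility model \citep{HRS94} on any box, however large. In that model the log-variances $h_t$ have conditional law $N(\mu+\Phi h_{t-1},\Sigma)$, which we condition to lie in the box. Its transition densities are complete for every invertible $\Phi$ and positive definite $\Sigma$ (Supplementary Material~\ref{app:markov}). Volatilities may thus be correlated and may spill over between components.

\subsection{Necessity of a Variance Floor}

In a Gaussian volatility model, A2 bounds the variances above and below. For the second model, Eq.~\ref{eq:concl} needs only the lower bound (see Step~1 of the proof). That bound can never be dropped, as we prove in Supplementary Material~\ref{app:floor}.

\begin{Theorem}\label{th:floor}
Suppose that $n\ge2$ and that the observations follow a Gaussian volatility model satisfying A1 and A2. Then there is an analytic diffeomorphism $v$ of $\R^n$, whose first component depends on both $s_1$ and $s_2$, such that $\hat s_t=v(s_t)$ are the innovations of another Gaussian volatility model for the same observations. That model meets all requirements except the bounds on its variances, and it is exogenous if the original model is.
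\end{Theorem}

Hence a predictable Gaussian volatility model is identifiable among models with some positive variance floor, however small and even if unknown. Without a floor, no amount of predictability is enough.

\subsection{Learning by Prediction}

Theorem~\ref{th:main} justifies a fully unsupervised objective. Let $\hat\pi_t$ be any function of the past, such as the output of a recurrent network, whose values are probability measures on a compact set $\hat K$. Maximize the expectation of
\[
\log\int\hat p\big(\hat g(x_t,x_{t-1})\mid\lambda\big)\,\hat\pi_t(d\lambda)
+\log\Big|\det\frac{\partial\hat g}{\partial x_t}(x_t,x_{t-1})\Big| .
\]
Each candidate is a model in the sense of A2: draw $\hat\lambda_t$ from $\hat\pi_t$. Suppose the true value of the objective is finite and a candidate attains it for every $t$. By Gibbs' inequality, that candidate has the true conditional densities, so Eq.~\ref{eq:concl} holds for it. This is a population statement, and we make no claim about finite samples or optimization.

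\section{DISCUSSION}

Earlier results with a hidden auxiliary variable first recover the hidden states or their emission laws, and then argue as if the states were observed \citep{HH20,MHH21,S23}. Operator methods pursue the same plan for continuous states \citep{HS08,HSh12}. They assume Markov or conditional independence structure and injective measurement operators. That plan is unavailable here. For type F2, even the mixing measure of a predictive density is not unique \citep{LBRH26}. Theorem~\ref{th:main} identifies the innovations without first identifying their modulation.

Our rigidity statement is closest in spirit to that of \citet{KRRA22}, who obtain affine identifiability for Gaussian mixture priors under piecewise affine mixing. We allow any $C^1$ mixing and continuous mixtures, and use several mixtures at once. The last step for type F1, from an affine relation between non-monotone statistics to a permutation, follows \citet{KKMH20}.

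Some questions remain open. Richness is a sufficient condition, and we do not have a necessary and sufficient one. We do not treat unknown exponential families with several parameters per component. The untruncated log-normal model has no variance floor and is also not covered.

\section{CONCLUSION}

A bounded and sufficiently predictable hidden modulation identifies the innovations of a general NVAR process. No labels, segmentation, number of regimes or model of the hidden dynamics is needed. The condition holds generically for every mixing function. For Gaussian volatility, a variance floor in the model class is what separates identifiability from its failure.

\newpage
\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Write $v(z,s)=v_z(s)=\hat g(f(z,s),z)$. This map is $C^1$, and each $v_z$ is a diffeomorphism. The letters $c$ and $C$ denote positive constants that may change from line to line.

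\paragraph{Step 1 (an identity between Laplace transforms).}
The two models give the same continuous conditional density to $x_t$. Hence, almost surely, the pair $(z,\pi)=(x_{t-1},\pi_t)$ admits a probability measure $\hat\pi$ on $\hat K$ with
\begin{equation}
\int p(s\mid\lambda)\,\pi(d\lambda)=|\det Dv_z(s)|\int\hat p(v_z(s)\mid\lambda)\,\hat\pi(d\lambda)\qquad\text{for all }s. \label{eq:mix}
\end{equation}
The set of pairs admitting such a $\hat\pi$ is closed, because both sides are continuous and the probability measures on $\hat K$ form a compact space. It therefore contains $\cS$.

Fix $z$ with $\cP_z$ rich, and write $v=v_z$. Take the linear combinations of Eq.~\ref{eq:mix} that produce the measures $Z\varphi_\alpha$. This gives an identity in $\R^N$, $N=3^d$:
\begin{equation}
Q(s)\,F(q(s))=|\det Dv(s)|\;\hat Q(v(s))\;\hat F\big(\hat q(v(s))\big),\qquad
F_\alpha(\xi)=\int_B\varphi_\alpha(\lambda)e^{\lambda\cdot\xi}\,d\lambda. \label{eq:key}
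\end{equation}
Each $\hat F_\alpha$ is the Laplace transform of a finite signed measure on $\hat K$. Thus $F$ and $\hat F$ are entire on $\C^d$, and
\begin{equation}
\|\hat F(\xi)\|\le Ce^{C|\re\xi|}. \label{eq:upper}
\end{equation}
This step also applies to a second Gaussian volatility model whose variances are only bounded below. In that case take $\hat K=[-C,0]^n$, on which $1/\hat Z$ is continuous. Steps 2--4 use $\hat K$ only through Eq.~\ref{eq:upper}.

Let $B=\prod_j[m_j-r_j,m_j+r_j]$ and
\[
\omega(\xi)=\frac{\max_{\lambda\in B}e^{\lambda\cdot\re\xi}}{\prod_j(1+|\xi_j|)}.
\]
Lemma~\ref{lem:F} below shows that $F$ has three properties.
\begin{enumerate}
\item[P1.] $\|F(\xi)\|\ge c\,\omega(\xi)$ on $\C^d$. In particular, $F$ never vanishes.
\item[P2.] There are an open ball $\Omega\subset\C^d$ centered at $q(0)$ and a holomorphic map $H$, defined on an open subset of $\C^N$, with $H(wF(\xi))=\xi$ for all $\xi\in\Omega$ and $w\in\C\setminus\{0\}$. If $\xi\in\Omega$, $\xi'\in\C^d$ and $F(\xi')$ is proportional to $F(\xi)$, then $\xi'=\xi$.
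\item[P3.] If $\xi,\xi'\in\R^d$ and $F(\xi')$ is proportional to $F(\xi)$, then $\xi'=\xi$.
\end{enumerate}

\paragraph{Step 2 (type F1 at a fixed state).}
The critical sets of the $\hat q_i$ are nowhere dense. So near $s=0$ there is a point at which $q(s)\in\Omega$ and $\hat q\circ v$ is a local diffeomorphism. By Eqs.~\ref{eq:key} and \ref{eq:upper}, Lemma~\ref{lem:rigid} below applies with $G=\hat F$, $\psi=q\circ(\hat q\circ v)^{-1}$ and $k=1$. It gives a real matrix $A$ and a real vector $b$ such that $\hat F(y)$ is a multiple of $F(Ay+b)$ for every $y$. Eq.~\ref{eq:key} and P3 then give
\begin{equation}
q(s)=A\,\hat q(v(s))+b\qquad\text{for all }s\in\R^n. \label{eq:aff}
\end{equation}
The range of $q$ has nonempty interior, so $A$ is invertible.

Given $i$, choose $s$ with $q_i'(s_i)\ne0$ and $q_j'(s_j)=0$ for $j\neq i$. Differentiating Eq.~\ref{eq:aff} shows that the range of the diagonal matrix $D\hat q(v(s))$ is the line spanned by $A^{-1}e_i$. This line must be a coordinate axis. So $A$ is a scaled permutation matrix, and after relabeling, $\hat q_i(v_i(s))$ is an affine function of $q_i(s_i)$.

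When $s_i$ is fixed and the other coordinates vary, the continuous function $v_i$ stays in one level set of $\hat q_i$. That set contains no interval, so $v_i$ depends on $s_i$ only.

\paragraph{Step 3 (type F2 at a fixed state).}
Apply Lemma~\ref{lem:rigid} near $y=v(0)$, with $G=\hat F\circ q$, $\psi=q\circ v^{-1}$ and $k=2$. As in Step~2, P3 shows that $q(v^{-1}(y))$ is a polynomial of degree at most two on all of $\R^n$. Thus each coordinate of $v^{-1}$, and also its square, is a polynomial of degree at most two. Hence $v^{-1}(y)=Ay+b$ with $A$ invertible. By analytic continuation, Eq.~\ref{eq:key} becomes
\[
F(q(Ay+b))=|\det A|^{-1}\hat F(q(y)),\qquad y\in\C^n.
\]
For $j\ne l$ take $y=r(e^{\ii\pi/4}e_j\pm e^{-\ii\pi/4}e_l)$ and let $r\to\infty$. Every $y_i^2$ is purely imaginary, so the right side has norm at most $e^{O(r)}$ by Eq.~\ref{eq:upper}. On the left,
\[
\re\big[(Ay+b)_i^2\big]=\pm2r^2A_{ij}A_{il}+O(r).
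\]
Let $\lambda_{i2}$ denote the parameter that multiplies $s_i^2$. Using both signs, P1 forces $\sum_i\lambda_{i2}A_{ij}A_{il}=0$ for every $\lambda\in B$. Since $B$ has interior, $A_{ij}A_{il}=0$ for all $i$. So $A$ is a scaled permutation matrix.

\paragraph{Step 4 (all states).}
For a dense set of $z$, we have shown that $\partial_{s_j}v_i\,\partial_{s_l}v_i=0$ whenever $j\ne l$. By continuity this holds for all $(z,s)$. The matrix $D_sv$ is invertible and continuous on the connected set $\R^{2n}$, so its nonzero entries have fixed positions. After one permutation, $v_i=v_i(z,s_i)$.

Evaluating Eq.~\ref{eq:concl} at two values of $s_i$ (with different $q_i$, for type F1) expresses $a_i$ and $b_i$ as continuous functions of $z$. So Eq.~\ref{eq:concl} extends to all $z$. Its left side is not constant in $s_i$, so $a_i(z)\neq0$.

\paragraph{Step 5 (exogenous models).}
Given $x_0$, the pair $(x_1,x_2)$ has a positive continuous density in each model. Fix an $x_0$ for which the two densities agree. Let $P_z$ and $\hat P_z$ be the laws of the innovation at time 2 in the two models, given this $x_0$ and $x_1=z$. Then $\hat P_z$ is the image of $P_z$ under $v_z$ for every $z$. The density of $P_z$ is proportional to
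\[
\mathbb E\big[\,p(g(z,x_0)\mid\lambda_1)\;p(s\mid\lambda_2)\;\big|\;x_0\big],
\]
and the first factor is bounded above and away from zero on $K$. Hence $P_z\asymp P_{z'}$ for any $z,z'$, where $\asymp$ means that each measure is at most a constant times the other. Likewise $\hat P_z\asymp\hat P_{z'}$.

Fix $i$. Let $\nu$ be the law under $P_{z'}$ of $q_i(s_i)$ for type F1, or of $s_i$ for type F2. It is nondegenerate and has all moments by A2. Put $\ell_z(u)=a_i(z)u+b_i(z)$ and $\ell=\ell_{z'}^{-1}\circ\ell_z$. Eq.~\ref{eq:concl} and the two comparisons give $\ell_*\nu\asymp\nu$.

The slope $a=a_i(z)/a_i(z')$ of $\ell$ is positive by continuity. If $a\ne1$, then $\ell$ has a fixed point $u_0$. Integrating $|u-u_0|^p$ against the two measures gives $c\le a^p\le C$ for all $p>0$, a contradiction. So $a_i$ is constant.

For type F2, we now have $\ell(u)=u+b$. Integrating $e^{pu}$ gives $e^{pb}\le C$ for all real $p$. So $b=0$, and $b_i$ is constant.

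For type F1, let $s_i^*$ be a critical point of $q_i$. Differentiating Eq.~\ref{eq:concl} in $s_i$ shows that $v_i(z,s_i^*)$ is a critical point of $\hat q_i$. It is continuous in $z$ and the critical set contains no interval, so it is constant. Hence $b_i$ is constant. Finally, $z\mapsto v_i(z,s_i)$ stays in one level set of $\hat q_i$, and so it is constant too. \qed

\subsection{Lemmas}

\begin{Lemma}\label{lem:F}
There is $\varepsilon>0$, depending only on $B$ and $q(0)$, such that Eq.~\ref{eq:rich} implies P1--P3.
\end{Lemma}

\begin{proof}
Write $\cL\varphi(\xi)=\int_B\varphi\,e^{\lambda\cdot\xi}d\lambda$, and let $F^0=(\cL\lambda^\alpha)_\alpha$. In this proof, constants depend only on $B$ and $q(0)$.

\emph{P1.} Integrating by parts once in each variable for which $|\xi_j|\ge1$ gives
\[
|\cL\varphi(\xi)|\le C\|\varphi\|_{C^d(B)}\,\omega(\xi).
\]
For a vertex $u$ of $B$, let $p_j(\lambda_j)$ be the affine function equal to $1$ at $u_j$ and to $0$ at the other endpoint. Then
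\[
\cL\Big[\prod_j(p_j'+\xi_jp_j)\Big](\xi)=\pm e^{u\cdot\xi}.
\]
The left side is a combination of the entries of $F^0(\xi)$ with coefficients at most $C\prod_j(1+|\xi_j|)$. Maximizing over $u$ gives $\|F^0\|\ge c\,\omega$. Therefore
\begin{equation}
\|F(\xi)-F^0(\xi)\|\le C\varepsilon\|F^0(\xi)\|\qquad\text{on all of }\C^d, \label{eq:rel}
\end{equation}
and P1 follows for small $\varepsilon$.

\emph{P2.} The polynomial $\beta=\prod_j(r_j^2-(\lambda_j-m_j)^2)$ vanishes on $\partial B$, so $\cL(-\partial_j\beta)=\xi_j\cL\beta$. Both $\beta$ and $\partial_j\beta$ have degree at most two in each variable. Hence there are linear forms $L_0,\dots,L_d$ on $\C^N$ with $L_0(F^0)=\cL\beta$ and $L_j(F^0)=\xi_j\cL\beta$. Put
\[
R=(L_1/L_0,\dots,L_d/L_0),\qquad \Gamma_\kappa=\{u\in\C^N:|L_0(u)|>\kappa\|u\|\}.
\]
Both are invariant under scaling, and $R(F^0(\xi))=\xi$ wherever $\cL\beta(\xi)\ne0$.

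Since $\cL\beta>0$ on $\R^d$, we can choose $\kappa,\varrho>0$ with $F^0(\xi)\in\Gamma_{3\kappa}$ for $|\xi-q(0)|\le3\varrho$. For small $\varepsilon$, Eq.~\ref{eq:rel} gives $F(\xi)\in\Gamma_{2\kappa}$ on this ball. It also gives, for every $\xi\in\C^d$,
\begin{equation}
F(\xi)\in\Gamma_{2\kappa}\ \Longrightarrow\ F^0(\xi)\in\Gamma_\kappa\ \text{ and }\ |R(F(\xi))-\xi|\le C\varepsilon. \label{eq:near}
\end{equation}
By Cauchy's estimates, for small $\varepsilon$ the derivative of $R\circ F$ is within $1/2$ of the identity on the ball of radius $2\varrho$. So $R\circ F$ is biholomorphic from that ball onto its image. Let $\Omega$ be the ball of radius $\varrho$, and let $H=(R\circ F)^{-1}\circ R$.

If $\xi\in\Omega$ and $F(\xi')$ is proportional to $F(\xi)$, then Eq.~\ref{eq:near} applies to both points. It gives $|\xi'-\xi|\le2C\varepsilon<\varrho$. Injectivity on the ball of radius $2\varrho$ gives $\xi'=\xi$.

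\emph{P3.} Let $\varphi_0$ and $\varphi_j$ be the functions that approximate $1$ and $\lambda_j$. Let $\Lambda$ and $\Lambda'$ be random points of $B$ with densities proportional to $e^{\lambda\cdot\xi}$ and $e^{\lambda\cdot\xi'}$. Both have independent coordinates, and corresponding coordinates are stochastically ordered. Couple them by quantiles, so that each $\Delta_j=\Lambda_j-\Lambda_j'$ has a fixed sign.

By proportionality, the ratio $\gamma_j=\mathbb E\varphi_j/\mathbb E\varphi_0$ is the same for $\Lambda$ and $\Lambda'$, and $|\gamma_j|\le C$. So $\varphi_j-\gamma_j\varphi_0$ has mean zero under both laws. It differs from $\lambda_j$ by a function with gradient at most $C\varepsilon$. Thus
\[
\mathbb E|\Delta_j|=|\mathbb E\Delta_j|\le C\varepsilon\sum_l\mathbb E|\Delta_l|.
\]
If $Cd\varepsilon<1$, summing over $j$ gives $\Lambda=\Lambda'$ almost surely, and so $\xi=\xi'$.
\end{proof}

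The next Lemma is the core of the argument. It uses four classical results; see \citet{C89} for background on analytic sets.
\begin{itemize}
\item \emph{Remmert's proper mapping theorem.} The image of an analytic set under a holomorphic map that is proper on it is analytic.
\item \emph{Thullen's extension theorem} \citep{T35,RS53}. Let $Y$ be an analytic subset of $\C^n\times(\C\setminus\{0\})$ of pure dimension $n$. If the closure of $Y$ omits a point of $\C^n\times\{0\}$, then this closure is analytic in $\C^{n+1}$ and has pure dimension $n$.
\item \emph{Analytic covers.} If an analytic subset of $\C^n\times\C$ of pure dimension $n$ projects properly to $\C^n$, then outside a nowhere dense analytic subset of $\C^n$ the projection is a holomorphic covering with a constant finite number of sheets.
\item \emph{Hadamard's factorization theorem.} If two nonzero entire functions on $\C$ of order at most $k$ have the same zeros with multiplicities, their ratio is the exponential of a polynomial of degree at most $k$.
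\end{itemize}

\begin{Lemma}[Rigidity]\label{lem:rigid}
Let $F:\C^d\to\C^N$ be entire and satisfy P1 and P2. Let $G:\C^n\to\C^N$ be entire with $\|G(y)\|\le Ce^{C|y|^k}$, where $k$ is a positive integer. Suppose that, for all real $y$ near $y_0\in\R^n$, the vector $G(y)$ is a nonzero multiple of $F(\psi(y))$, where $\psi(y)\in\Omega\cap\R^d$. Then $\psi$ agrees near $y_0$ with a real polynomial map $\Psi$ of degree at most $k$. Moreover, $G(y)$ is a multiple of $F(\Psi(y))$ for every $y\in\C^n$.
\end{Lemma}

\begin{proof}
\emph{Local continuation.} On a small complex ball $U$ around $y_0$, the map $\Psi=H\circ G$ is holomorphic and takes values in $\Omega$. It equals $\psi$ at real points. The $2\times2$ minors of $(G,F\circ\Psi)$ vanish at real points, and hence on $U$. After shrinking $U$, we have $G=W\cdot(F\circ\Psi)$ with $W$ holomorphic and nowhere zero.

\emph{Global continuation.} We claim the following. If $\theta$ is entire on $\C^d$ and $\theta(\xi)/\|F(\xi)\|\to0$ as $|\xi|\to\infty$, then $E=W\cdot(\theta\circ\Psi)$ extends to an entire function with $|E|\le C\|G\|$.

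This is trivial if $E\equiv0$. Otherwise choose a ball $U'\subset U$ on which $E$ has no zeros. The set
\[
X=\{(y,\xi,w)\in\C^n\times\C^d\times\C:\ G(y)=wF(\xi),\ w\theta(\xi)\ne0\}
\]
is analytic in the open set $\{w\theta(\xi)\neq0\}$. Define $\Pi:X\to\C^n\times(\C\setminus\{0\})$ by $\Pi(y,\xi,w)=(y,w\theta(\xi))$. On $X$,
\begin{equation}
|w\theta(\xi)|=\|G(y)\|\,\frac{|\theta(\xi)|}{\|F(\xi)\|}\le C\|G(y)\|. \label{eq:proper}
\end{equation}
If $y$ is bounded and $|w\theta(\xi)|$ is bounded away from zero, the equality in Eq.~\ref{eq:proper} bounds $\xi$. Since $F$ never vanishes, $w$ is then bounded as well. So $\Pi$ is proper, and $\Pi(X)$ is analytic by Remmert's theorem.

By the uniqueness statement in P2, the part of $\Pi(X)$ over $U'$ is exactly the graph of $E$. Let $Y$ be the irreducible component of $\Pi(X)$ that contains this graph. It has pure dimension $n$, and its closure omits $U'\times\{0\}$. By Thullen's theorem, $\overline Y$ is analytic in $\C^{n+1}$. By Eq.~\ref{eq:proper} it projects properly to $\C^n$, so it is an analytic cover. It has one sheet over $U'$, and therefore one sheet in all. Thus, outside a nowhere dense analytic set, $\overline Y$ is the graph of a holomorphic function bounded by $C\|G\|$. Riemann's extension theorem makes this function entire, which proves the claim.

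\emph{Growth.} Choose $0<\delta\le\frac14\min_jr_j$, and put
\[
\theta_0(\xi)=e^{m\cdot\xi}\prod_{j=1}^d\Big(\frac{\sinh\delta\xi_j}{\xi_j}\Big)^3 .
\]
We have $|\sinh(\delta u)/u|\le Ce^{\delta|\re u|}/(1+|u|)$ for $u\in\C$. Hence $\theta_0$, $\xi_j\theta_0$ and $e^{\delta\xi_j}\theta_0$ are all $o(\omega)$ at infinity. By P1, the claim applies to them. It gives entire functions $E_0$, $E_j$ and $\tilde E_j$ of order at most $k$ such that, on $U$,
\[
E_j=\Psi_jE_0,\qquad \tilde E_j=e^{\delta\Psi_j}E_0 .
\]
Also $E_0(y_0)\ne0$, because $\theta_0>0$ on $\R^d$.

Restrict to any complex line through $y_0$. On it, $\Psi_j=E_j/E_0$ continues meromorphically, and its exponential $e^{\delta\Psi_j}=\tilde E_j/E_0$ is meromorphic too. A pole of $\Psi_j$ would be an essential singularity of the exponential, so $\Psi_j$ has no poles. Then $\tilde E_j$ and $E_0$ have the same zeros on the line. By Hadamard's theorem, $\Psi_j$ is a polynomial of degree at most $k$ there.

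Since the line was arbitrary, the Taylor terms of $\Psi$ at $y_0$ of degree above $k$ vanish. The remaining coefficients are real because $\psi$ is real. The minors of $(G,F\circ\Psi)$ are now entire and vanish on $U$, so they vanish everywhere.
\end{proof}

\section{Proof of Theorem~\ref{th:markov}}\label{app:markov}

\paragraph{Set-up.}
Forecasts obey the recursion $\pi_{t+1}=U_{s_t}\pi_t$, where
\[
U_s\pi=\frac{\int T(\cdot\mid\lambda)\,p(s\mid\lambda)\,\pi(d\lambda)}{\int p(s\mid\lambda)\,\pi(d\lambda)} .
\]
This map is continuous in $(s,\pi)$, and $s_t$ has a positive density given the past. Therefore
\begin{equation}
(z,\pi)\in\cS\ \Longrightarrow\ (f(z,s),U_s\pi)\in\cS\quad\text{for every }s. \label{eq:inv}
\end{equation}
Every $\cP_z$ is nonempty, since $x_1$ has full support and the space of forecasts is compact. A \emph{word} $w$ is a finite sequence of innovation vectors. We write $f_w$ and $U_w$ for the corresponding compositions of the maps $f(\cdot,s)$ and $U_s$.

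Call a left-infinite sequence $\mathbf s$ of innovations a \emph{history of $z$} if it drives some left-infinite path of states ending at $z$. Any finite path extends backwards to such a path, because each $f(x,\cdot)$ is onto. Lemma~\ref{lem:filter} below assigns to $\mathbf s$ a limiting forecast $\pi_T(\mathbf s)$. By Eq.~\ref{eq:inv} and the uniformity in that Lemma,
\[
\pi_T(\mathbf s)\in\cP_z\quad\text{for every history $\mathbf s$ of $z$,}
\]
whatever the law of $(x_0,\lambda_1)$.

Lemma~\ref{lem:free} below provides a dense set of states $z$, each with a word $w$ and a nonempty open set $O$ such that
\begin{equation}
\text{for every $s\in O$ there is a state $x$ with } f_w(f(x,s))=z. \label{eq:free}
\end{equation}

\paragraph{Part (i).}
Fix such a $z$, a monomial $\lambda^\alpha$ of any degree, and a positive integer $J$. Consider the set of $T$ for which the span of the $\pi_T(\mathbf s)$, over histories of $z$, has distance less than $1/J$ from $\lambda^\alpha$ in $C^d(B)$. This set is open by Lemma~\ref{lem:filter}. It suffices to show that it is dense. We can then intersect over $\alpha$, $J$ and a countable dense set of such $z$, and use the density of polynomials in $C^d(B)$.

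Using a partition of unity in the conditioning variable, approximate a given kernel by $T_0\in\cT$ whose densities $T_0(\cdot\mid\lambda)$ lie in a finite-dimensional space $V\subset C^d(B)$. Enlarge $V$ to contain $\lambda^\alpha$. Choose a basis $\phi_1,\dots,\phi_M$ of $V$ in which $\phi_1$ is a positive probability density and the others have integral zero.

Choose $s^1,\dots,s^M\in O$ with distinct values of $q$, so that the functions $p(s^j\mid\cdot)$ are linearly independent. By Eq.~\ref{eq:free}, there are histories $\mathbf s^j$ of $z$ that end with $s^j$ followed by $w$. Consider the finitely many $M$-dimensional spaces
\[
\operatorname{span}\{p(s^j\mid\cdot)\,\phi_1:1\le j\le M\}\qquad\text{and}\qquad p(s\mid\cdot)\,V\quad\text{for $s$ occurring in }w .
\]
There are $\chi_1=1,\chi_2,\dots,\chi_M\in C(B)$ such that $\varphi\mapsto(\int\chi_l\varphi)_{l\le M}$ is bijective on each of these spaces. Indeed, each space contains a positive function, so the corresponding determinant is a nonzero polynomial in $(\chi_2,\dots,\chi_M)$. The product of these polynomials is nonzero as well.

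For small $\eta>0$, define $T_1\in\cT$ by
\[
T_1(\lambda'\mid\lambda)=\phi_1(\lambda')+\eta\sum_{l\ge2}\chi_l(\lambda)\phi_l(\lambda').
\]
Every update under $T_1$ has the form $\phi_1+O(\eta)$. Along $\mathbf s^j$, the forecast just after $s^j$ therefore has coordinates proportional to
\[
\operatorname{diag}(1,\eta,\dots,\eta)\,\Big(\int\chi_l\,p(s^j\mid\cdot)\,\phi_1+O(\eta)\Big)_{l\le M}.
\]
These $M$ vectors are linearly independent for small $\eta$. Up to normalization, each further update along $w$ is an invertible linear map of $V$. So the $\pi_{T_1}(\mathbf s^j)$ form a basis of $V$.

Now let $T_\tau=(1-\tau)T_0+\tau T_1$. The forecasts $\pi_{T_\tau}(\mathbf s^j)$ lie in $V$. By Lemma~\ref{lem:filter}, their determinant is analytic on a neighborhood of $[0,1]$, and it is nonzero at $\tau=1$. So there are arbitrarily small $\tau$ for which they span $V$, which contains $\lambda^\alpha$. This proves density.

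\paragraph{Part (ii).}
We first find a measure $\pi^*$ with support $B$ such that, for a dense set of $z$ with associated $w$ and $O$,
\begin{equation}
U_wU_s\pi^*\in\cP_z\qquad\text{for all }s\in O. \label{eq:star}
\end{equation}
In case (a), let $\pi^*$ be the law of $\lambda_1$. In case (b), let $\pi^*=\pi_T(\dots,\bar s,\bar s)$; this constant sequence is a history of every state. In both cases $\pi^*\in\cP_x$ for all $x$, and Eq.~\ref{eq:star} follows from Eqs.~\ref{eq:inv} and \ref{eq:free}. In case (c), take any $(x,\pi^*)\in\cS$ for which $\pi^*$ has a positive density. Let $O=\R^n$, and let $w$ be the single innovation that produces $z$.

Let $L$ be a continuous linear functional on $C^d(B)$ that annihilates the forecasts in Eq.~\ref{eq:star}. Put $\varphi(\lambda)=L(T(\cdot\mid\lambda))$. Define operators on $C(B)$ by
\[
(M_s\varphi)(\lambda)=\int T(\lambda'\mid\lambda)\,p(s\mid\lambda')\,\varphi(\lambda')\,d\lambda' .
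\]
They are injective, because the transition densities are complete. With $w=(w_1,\dots,w_m)$ in time order, the annihilation condition reads
\[
\int e^{\lambda\cdot q(s)}\,\frac{(M_{w_1}\cdots M_{w_m}\varphi)(\lambda)}{Z(\lambda)}\,\pi^*(d\lambda)=0,\qquad s\in O.
\]
For type F1, the set $q(O)$ has nonempty interior. Uniqueness of the Laplace transform and the full support of $\pi^*$ give $M_{w_1}\cdots M_{w_m}\varphi=0$. Hence $\varphi=0$, and completeness of the transition densities gives $L=0$. By the Hahn--Banach theorem, $\cP_z$ is complete. \qed

\paragraph{The truncated log-normal model.}
The log-variances $h_i=-\log(-2\lambda_i)$ are smooth coordinates on $B$. Up to a factor that depends only on $\lambda$,
\[
T(\lambda'\mid\lambda)=\rho(\lambda')\exp(h'\cdot\zeta),\qquad \zeta=\Sigma^{-1}\Phi h,
\]
where $\rho$ is smooth and positive. Since $\Phi$ is invertible, the range of $\zeta$ has an interior point $\zeta_0$. Suppose that $L$ annihilates all transition densities. Differentiating in $\zeta$ shows that $L$ annihilates $\rho\,e^{h'\cdot\zeta_0}$ times every polynomial in $h'$. These functions are dense in $C^d(B)$, so $L=0$, and the transition densities are complete.

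\subsection{Lemmas}

\begin{Lemma}\label{lem:free}
Under A1, every nonempty open set $D$ contains a state $z$ for which Eq.~\ref{eq:free} holds with some word $w$ and some nonempty open set $O$.
\end{Lemma}

\begin{proof}
For $m\ge1$, let $r_m$ be the largest rank of $Df_w(x)$ over words $w$ of length $m$ and states $x$ with $f_w(x)\in D$. By the chain rule, $r_{m+1}\le r_m$. So $r_{m+1}=r_m=r$ for some $m$.

Choose $x^0$, $s^0$ and a word $w$ of length $m$ such that $z=f_w(f(x^0,s^0))$ lies in $D$ and $x\mapsto f_w(f(x,s^0))$ has rank $r$ at $x^0$. Put $x^1=f(x^0,s^0)$. Near $x^1$, the rank of $f_w$ is at least $r$ by the chain rule and continuity, and at most $r$ by the definition of $r_m$. By the constant rank theorem, $f_w=\iota\circ\sigma$ near $x^1$, where $\sigma$ is a submersion to $\R^r$ and $\iota$ is $C^1$.

The map $x\mapsto\sigma(f(x,s^0))$ has rank $r$ at $x^0$. By the implicit function theorem, for each $s$ near $s^0$ there is $x$ near $x^0$ with $\sigma(f(x,s))=\sigma(x^1)$. Then $f_w(f(x,s))=z$. If $r=0$, the map $f_w$ is constant near $x^1$, and $x=x^0$ works.
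\end{proof}

The last Lemma is a standard consequence of positivity. Analyticity results of this kind go back to \citet{R79}.

\begin{Lemma}\label{lem:filter}
Let $\mathbf s$ be a left-infinite sequence, and let $w(m)$ consist of its last $m$ entries. Then $U_{w(m)}\pi$ converges in $C^d(B)$, uniformly in $\pi$, to a limit $\pi_T(\mathbf s)$ that does not depend on $\pi$ and is continuous in $T\in\cT$. Along a segment $T_\tau$ in $\cT$, each value $\pi_{T_\tau}(\mathbf s)(\lambda)$ extends analytically to a neighborhood of $[0,1]$.
\end{Lemma}

\begin{proof}
Suppose $\kappa\le T\le1/\kappa$. Integration against such a kernel has image of finite diameter in Hilbert's projective metric, and contracts that metric by a factor below one that depends only on $\kappa$ \citep{B57}. Multiplication by $p(s\mid\cdot)$ is an isometry. So the posterior laws before the last transition converge in total variation, uniformly in $\pi$ and locally uniformly in $T$. The last transition turns this into convergence in $C^d(B)$. Each finite iterate is continuous in $T$, and hence so is the limit.

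For analyticity, choose $\kappa$ valid on the whole segment, and fix $0<\delta<\kappa$. Call a complex measure \emph{admissible} if it is a nonzero multiple of $(1+\ii u)\rho$, where $\rho$ is a nonzero positive measure and $u$ is a real function with $|u|\le\delta$.

For real $\tau\in[0,1]$, the unnormalized update of $(1+\ii u)\rho$ is $(1+\ii u')\rho'$, where $\rho'$ is the unnormalized update of $\rho$. Here $u'(\lambda')$ is an average of $u$ under a probability measure that dominates $\kappa^2$ times the posterior of $\rho$. If $\bar u$ is the posterior mean of $u$, it follows that $|u'-\kappa^2\bar u|\le(1-\kappa^2)\delta$. After dividing by $1+\ii\kappa^2\bar u$, the ratio of imaginary to real part has modulus at most
\[
\frac{(1-\kappa^2)\,\delta}{1-\delta^2}<\delta .
\]
Moving $\tau$ by a complex amount $\eta$ multiplies the update pointwise by $1+O(|\eta|)$, uniformly in $s$ and in the admissible measure. So updates preserve admissibility for all $\tau$ in a fixed complex neighborhood of $[0,1]$. There the normalized iterates are holomorphic in $\tau$ and bounded by $2\sup|T_\tau|$. Vitali's theorem completes the proof.
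\end{proof}

\section{Proof of Theorem~\ref{th:floor}}\label{app:floor}

The construction adapts the classical factorization of a bivariate Student density. Only the first two components are changed. Let the variances lie in $[\sigma_-^2,\sigma_+^2]$, and put $\gamma=\sigma_+^2(1+\sigma_-^{-2})$. The function $h(y)=\operatorname{sign}(y)\sqrt{\log(1+y^2)}$ is an analytic diffeomorphism of $\R$. Define $\hat s=v(s)$ by
\[
s_1=\sqrt2\;h\Big(\frac{\hat s_1}{\sqrt{1+\hat s_2^2}}\Big),\qquad s_2=\sqrt{2\gamma}\;h(\hat s_2).
\]
This is an analytic diffeomorphism, and $\hat s_1$ depends on both $s_1$ and $s_2$.

Write $X=1+\hat s_1^2+\hat s_2^2$ and $Y=1+\hat s_2^2$. Let $M(X,Y)=(X-Y)/\log(X/Y)$ be the logarithmic mean, so that $h'(y)=M(1+y^2,1)^{1/2}/(1+y^2)$. Given the variances $\sigma_1^2$ and $\sigma_2^2$, put $a=1/\sigma_1^2$ and $b=\gamma/\sigma_2^2$. Then $b\ge a+1$. By the change of variables formula, the density of $(\hat s_1,\hat s_2)$ is proportional to
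\begin{equation}
X^{-a}\;Y^{-(b-a-1)}\;\frac{M(X,Y)^{1/2}}{XY}\;\frac{M(Y,1)^{1/2}}{Y}. \label{eq:dens}
\end{equation}

Let $\mathcal M$ be the class of functions $\int e^{-\eta_1\hat s_1^2-\eta_2\hat s_2^2}\,\mu(d\eta)$, with $\mu$ a finite positive measure on $[0,\infty)^2$. It is closed under products and mixtures. By the continuity theorem for Laplace transforms, it is also closed under pointwise limits that are continuous. By the Gamma integral, it contains $(c_1X+c_2Y+c_3)^{-p}$ for $p\ge0$ and nonnegative $c_1,c_2,c_3$ that are not all zero.

We use two formulas:
\[
\frac{M(X,Y)}{XY}=\int_0^1X^{-u}Y^{u-1}\,du,\qquad
\log M(X,Y)=\int_0^\infty\log\frac{X+uY}{1+u}\;\frac{du}{u(\pi^2+\log^2u)} .
\]
The first is elementary. The measure in the second has mass one, so by homogeneity it suffices to check $Y=1$. Both sides then vanish at $X=1$. Their derivatives in $X$ agree by the classical identity
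\[
\frac1{\log X}-\frac1{X-1}=\int_0^\infty\frac{du}{(X+u)(\pi^2+\log^2u)},
\]
which is Cauchy's formula on the plane cut along the negative axis.

The first formula shows that $M(X,Y)/(XY)\in\mathcal M$. By the second, $M(X,Y)^{-1/2}$ is a pointwise limit of finite products of negative powers of $(X+uY)/(1+u)$, so it also lies in $\mathcal M$. The product of these two functions is the third factor in Eq.~\ref{eq:dens}. The same argument with $(Y,1)$ in place of $(X,Y)$ handles the fourth factor. Hence the density lies in $\mathcal M$.

Since the density is integrable, its measure $\mu$ gives no mass to $\{\eta_1\eta_2=0\}$. It is therefore a mixture of centered Gaussian densities with nonsingular diagonal covariances. The mixing law is unique, and it is measurable in $(\sigma_1,\sigma_2)$ by the continuity theorem.

Finally, at each time $t$, generate the original variances as before. Draw new variances for the first two components from this mixing law, independently of everything else, and keep the other variances. Draw $\hat s_t$ from the resulting Gaussian law and put $s_t=v^{-1}(\hat s_t)$. The original variances, the $s_t$ and the $x_t$ keep their joint law. Given the new variances, $\hat s_t$ has independent centered Gaussian components, and $x_t=\hat f(x_{t-1},\hat s_t)$ with $\hat f(z,\hat s)=f(z,v^{-1}(\hat s))$. The construction adds no feedback, so it preserves exogeneity. \qed

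\end{document}
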